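# Reinforcement Learning with State Observation Costs When an Opponent Can Tell It Is Being Watched

Claude

*Autonomous unpublished manuscript*

## Abstract

In an action-contingent noiselessly observable MDP (ACNO-MDP), an agent can pay to see the state, and this makes learning possible in polynomially many episodes. We ask what remains true when the environment contains an opponent that sees the state and can notice the purchase. We study finite episodic zero-sum games with unknown transitions, a known reward function and public actions. The agent is told its payoff after each episode, and regret is measured against the value of the game.

If every purchase is noticed at once, then at any positive price regret can grow linearly for a number of episodes exponential in the horizon. One step of secrecy removes this barrier. With price $c$ for an overt observation and $\bar c\ge c$ for a covert one, the optimal regret over $K$ episodes is

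$$\sqrt K+\min\{K,\;cK,\;\sqrt{\bar cK}\},$$

up to factors polynomial in the size of the game and $\log K$. The lower bound uses games of size polylogarithmic in $K$.

The upper bound rests on a theorem for all finite zero-sum games with perfect recall whose only unknowns are chance probabilities. Inspecting $N$ episodes in full gives regret $\sqrt K+K/N$, up to factors polynomial in the horizon, the number of unknown parameters and $\log K$. This trade-off is optimal in the same sense. Our guarantees are statistical, and the algorithm is not computationally efficient.

## 1 Introduction

Nam, Fleming and Brunskill [1] introduced ACNO-MDPs to model settings such as clinical care, where an accurate measurement is available at a price. Their algorithm, *Observe-then-Plan*, buys observations until it has a good model and then computes when further observations are worth buying. It needs none of the spectral assumptions used for general POMDPs. It works because what happens while the agent is looking also happens when it is not.

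Many monitored systems contain a party that reacts to monitoring. A patient may comply only when tested, a firm may behave well during an inspection, and an AI system may recognize an evaluation. The dynamics are the same in both conditions, but the other party's choices differ. Does paid observation still permit efficient learning? If some observations must be secret, how many are needed?

We answer both questions.

- **Overt observation is not enough.** There are games with two actions per player in which every learner suffers linear regret for exponentially many episodes. This holds although the learner sees all actions and payoffs and can buy the state at any step (Theorem 3).
- **One step of secrecy is enough.** If a purchase can be concealed until the opponent has made its current move, regret $\sqrt{(1+\bar c)K}$ is achievable up to polynomial factors (Theorem 2).
- **About $\sqrt K$ inspections are necessary and sufficient for $\sqrt K$ regret with polynomial factors.** A model fitted to $N$ inspected episodes has error of order $N^{-1/2}$, which suggests regret $K/\sqrt N$. The correct rate is $\sqrt K+K/N$. The upper bound allows arbitrary private information on both sides and needs no observability condition (Theorems 1 and 3).

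We also show that the assumption of public actions cannot be dropped (Theorem 4).

**Table 1: Comparison of guarantees.** Here "poly" is polynomial in the model size and horizon, and logarithms are omitted.

| Algorithm | Opponent | Access to hidden information | Guarantee |
|---|---|---|---|
| *Observe-then-Plan* [1] | none | states at a price | $H^5S^5A^2/\epsilon^3$ episodes |
| V-OL [8] | arbitrary | all states, free | $\mathrm{poly}\cdot K^{2/3}$ |
| Optimistic MLE [9], weakly revealing games | arbitrary | all players' observations and actions after every episode | $\mathrm{poly}\cdot\sqrt K$ |
| IXOMD [10] | arbitrary | none | $e^{\tilde O(H)}\sqrt K$ |
| **Theorem 1** | arbitrary | $N$ complete episodes | $\mathrm{poly}\cdot(\sqrt K+K/N)$ |
| **Theorem 2** | arbitrary | states at covert price $\bar c$ | $\mathrm{poly}\cdot\sqrt{(1+\bar c)K}$ |

## 2 Related Work

**Costly and impaired observation.** Work since [1] has studied planning with sensing costs [2], action-triggered observations [3] and delayed observations [4]. Lee et al. [5] show that POMDPs are learnable when states are revealed after every episode. Cai et al. [6] use privileged state information in training, including centralized training of several agents. None of these learners faces an uncontrolled opponent that reacts to being observed. Inspection games [13] and mean-field games with observation costs [14] are strategic, but take the model as known.

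**Learning against an opponent.** Competing with the value of a fully observed game goes back at least to R-max [7]. Tian et al. [8] achieve this without seeing the opponent's actions. The closest work to ours is that of Liu, Szepesvári and Jin [9]. For weakly revealing partially observable games, they prove an exponential lower bound when the learner sees only its own trajectory, and $\sqrt K$ regret when every episode is replayed to it. We determine the trade-off between no inspections and inspection of every episode. Our inspections also reveal states, and we make no revealing assumption. Algorithms for general game trees [10] need no inspections, but their regret grows with the number of information sets, which is exponential in the horizon here.

**Paying for feedback.** When unqueried rounds reveal nothing, $N$ queries give regret of order $K/\sqrt N$ [11], and fees lead to $K^{2/3}$ rates [12]. Our faster rate uses the payoffs of uninspected episodes.

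**Techniques.** We use optimism and a split into known and unknown transitions [7], doubling epochs [19], and elimination by linear constraints with a volume bound [17, 18]. Correcting a large incomplete sample with a small, inversely weighted complete one is classical [16]. The term "gift" for an opponent's mistake comes from [15]. Our hard instances are relatives of combination locks [22]. The main new step is to recover a two-sided constraint on the model from the payoffs of an unknown opponent, by estimating its gifts to relative accuracy.

## 3 Problem Setting

**ACNO games.** There are $S$ states, $A$ agent actions and $B$ opponent actions. The horizon $H$, the initial state and the reward function $r(s,a,b)\in[0,1]$ are known. The stationary kernel $P(s'\mid s,a,b)$ is unknown.

At each step the agent may first buy the current state, either *overtly* at price $c>0$ or *covertly* at price $\bar c\in[c,\infty]$. Both players then act simultaneously, and their actions become public. Purchases do not affect transitions.

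The opponent sees every state for free, and it is told of an overt purchase before it acts. A covert purchase is disclosed to it under one of two rules:

- *One-step secrecy:* immediately after the actions of that step.
- *Episode secrecy:* at the end of the episode.

The agent's payoff $G$ is its total reward minus its fees, and it is revealed when the episode ends. With $B=1$ this is an ACNO-MDP.

**Regret.** Let $V(Q)$ be the maximin expected payoff when the kernel is $Q$, over randomized history-dependent strategies. For ACNO games, $V$ refers to the secrecy rule in force.

**Definition 1** (Regret). *If $G_k$ is the payoff in episode $k$, then $\mathrm{Reg}(K)=KV(P)-\sum_{k\le K}G_k$.*

The opponent may know $P$, the agent's algorithm and everything that happened in earlier episodes. It may change its strategy in every episode.

**Audits.** Our main upper bound holds in the following more general model.

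**Definition 2** (Audited game). *An audited game is a known finite two-player zero-sum game tree with perfect recall and payoffs in $[0,1]$. Each chance node has a label $x\in[X]$ and selects its branch $y\in[Y]$ with unknown probability $P(y\mid x)$. Every path contains at most $H$ chance moves and at most $H$ opponent moves. After each episode the agent sees its payoff. It may also audit the episode, which reveals the whole path. We write $d=XY$.*

Many nodes can share a label, so the tree can be far larger than $d$. Tabular and factored partially observable Markov games are examples. An ACNO game has $x=(s,a,b)$, $y=s'$ and $d=S^2AB$. Under episode secrecy, buying every state covertly audits the episode.

## 4 Audit-while-Playing

### 4.1 Algorithm

The algorithm plays a maximin strategy for an optimistic model until its payoffs refute that model. It then uses the audits to rule out many other models as well. Set

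$$\iota=\ln(7dHK^2/\delta),\qquad \kappa=5\sqrt{d\iota},\qquad M=5H^2,\qquad n_0=25H^2\iota .$$

**Counts.** Let $n(x,y)$ be the number of audited chance moves with label $x$ and outcome $y$ before the current epoch, and let $n(x)=\sum_y n(x,y)$. Candidate kernels $Q$ must satisfy

$$\left|\sqrt{n(x)Q(y\mid x)}-\sqrt{n(x,y)}\right|\le\sqrt\iota\quad\text{for all }x,y. \tag{1}$$

A pair $(x,y)$ is *known* if $n(x,y)\ge n_0$. With the convention $1/0=\infty$, define

$$\zeta(x,y)=\min\left\{1,\ \frac{n_0}{n(x,y)}+\frac{2Yn_0}{n(x)}\right\}.$$

**Gifts.** Fix a kernel $Q$ and a behavioral maximin strategy $\pi$ for it. By perfect recall, the opponent then faces a finite MDP whose states are its information sets.

**Definition 3** (Gift). *Let $q(I,b)$ be the least expected payoff that the opponent can enforce, under $Q$ and $\pi$, after playing $b$ at information set $I$. The gift of this move is $q(I,b)-\min_{b'}q(I,b')\in[0,1]$. It is zero if $I$ is unreachable under $Q$ and $\pi$.*

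**Reports.** Each episode produces a report $(g,\phi,\chi)$, which is zero if the episode is not audited. For an audited path with chance moves $(x_t,y_t)$:

- $g$ is the sum of the gifts on the path.
- $\chi=5H\sum_t\zeta(x_t,y_t)$.
- $\phi=(G-g)\sum_t e_{x_t,y_t}\in\mathbb R^d$ if all pairs on the path are known, and $\phi=0$ otherwise. Here $e_{x,y}$ is a standard basis vector.

Kernels are represented by the vectors $\theta(Q)_{x,y}=\ln\max\{Q(y\mid x),1/(KH)\}$.

---

**Algorithm 1** Audit-while-Playing

**Input** game tree, $K$, $\delta$, audit rate $\rho\in(0,1]$

Repeat the following epoch until $K$ episodes have been played.

**Phase 1: plan.**

1. Freeze the counts. Let $\mathcal C$ be the set of kernels satisfying (1) and every stored constraint.
2. Choose $Q\in\arg\max_{\mathcal C}V$ and a maximin strategy $\pi$ for $Q$. If $\mathcal C$ is empty, use any kernel satisfying (1).

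**Phase 2: play.** Repeat until the epoch ends.

3. Play $\pi$ for one episode, and audit it independently with probability $\rho$.
4. Over the $T$ episodes of this epoch so far, compute
$$D=\sum_k(V(Q)-G_k),\qquad(\hat g,\hat\phi,\hat\chi)=\frac1\rho\sum_k(g_k,\phi_k,\chi_k),$$
$$w_0=\sqrt{T\iota}+2\hat\chi+2M\kappa\iota/\rho,\qquad w=w_0+\hat g/\kappa .$$
5. If $D\ge\kappa w_0$, end the epoch and store the following constraint on kernels $Q'$:
$$\left|D+\hat g+\langle\hat\phi,\theta(Q')-\theta(Q)\rangle\right|\le w. \tag{2}$$
6. Also end the epoch if the running count of some pair has reached $\max\{1,2n(x,y)\}$.

---

The maximum in line 2 exists because $\mathcal C$ is compact and $V$ is continuous.

### 4.2 Guarantees

**Theorem 1.** *In every audited game and against every opponent, with probability at least $1-\delta$, Algorithm 1 uses at most $6d\iota$ epochs and satisfies*

$$\mathrm{Reg}(K)=O\!\left(d\,\iota^{3/2}\sqrt K+\frac{H^3d^2\iota^3}{\rho}\right).$$

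*In particular, with $N\le K$ audits in expectation the regret is $\tilde O(d\sqrt K+H^3d^2K/N)$.*

**Theorem 2.** *For ACNO games under either secrecy rule, there is an algorithm whose expected regret against every opponent, including all fees, is*

$$\tilde O\!\left(H^3S^2AB\left(\sqrt K+\min\{K,\,cK,\,\sqrt{\bar cK}\}\right)\right).$$

**Theorem 3.** *Let $m\ge8\ln(4K)$ be an integer. For every algorithm and each statement below, there is an ACNO game with $A=B=2$, $H=m+3$ and $S\le4(m+1)^2$, and an opponent using the same strategy in every episode, for which the statement holds.*

*(a) Under either secrecy rule, $\mathbb E\,\mathrm{Reg}(K)\ge\frac1{32}\min\{K,cK,\sqrt{\bar cK}\}$.*

*(b) Suppose $\bar c=\infty$ and $c\le\infty$, but the agent may audit at most $N\ge1$ episodes in expectation, free of charge and after seeing their outcomes. Then $\mathbb E\,\mathrm{Reg}(K)\ge\frac1{64}\min\{cK,K/N\}$.*

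With $\bar c=\infty$, part (a) gives linear regret for $e^{\Omega(H)}$ episodes. With $c=\infty$, part (b) shows that the term $K/N$ in Theorem 1 is necessary. The term $\sqrt K$ is necessary already for two-armed bandits [21]. Taking $m=\Theta(\log K)$, the upper and lower bounds match up to powers of $\log K$. Some growth of the game with $K$ is required, because [10] achieves $\sqrt K$ regret without audits in any fixed game.

When states are free, the agent does not need to see the opponent's actions [8]. At a positive price it does.

**Theorem 4.** *Let $0<c\le1$, $\bar c\ge c$ and $m\ge8\ln(16K)$, and suppose the opponent's actions are never shown. For every algorithm there is a game with $A=2$, $S,B=O(m^2)$ and $H=2m+3$, and an opponent, such that $\mathbb E\,\mathrm{Reg}(K)\ge cK/16$. This holds even if all states are revealed for free after every episode.*

**Proof idea for Theorem 1.** The expected payoff differs from $V(Q)$ by three terms: the opponent's gifts, a term linear in the model error, and a second-order remainder. The remainders sum to order $1/\rho$. Without an estimate of the gifts, a payoff shortfall gives only a one-sided inequality, which may exclude very few models. Gifts are nonnegative, however, so audits estimate their total to relative accuracy, up to an additive error of order $1/\rho$. This turns the inequality into the thin two-sided constraint (2). Only $\tilde O(d)$ such constraints can be generated.

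## 5 Conclusion

Against an opponent that reacts to observation, the worst-case cost of learning is governed by the price of observing unnoticed. A single step of secrecy separates exponentially long linear regret from $\sqrt K$ regret.

Our bounds are tight in $K$, $N$ and the two prices, but we do not claim that the polynomial factors are optimal. Like *Observe-then-Plan*, the algorithm relies on a planner that may be intractable. Disclosure delays between one step and a full episode remain open.

## Appendix A. Proofs

### Appendix A.1 Upper bounds

Write $\mathbb E_k$ for expectation given everything before episode $k$. For a report in an epoch with kernel $Q$, put

$$u_k=g_k+\langle\phi_k,\theta(P)-\theta(Q)\rangle .$$

**Definition 4** (Valid reports). *Reports are valid if, in every epoch in which $P$ satisfies (1),*

$$\left|\rho\,\mathbb E_k[G_k-V(Q)]-\mathbb E_ku_k\right|\le\mathbb E_k\chi_k, \tag{3}$$

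$$g_k\ge0,\quad0\le\chi_k\le M,\quad\|\phi_k\|_\infty\le M,\quad|u_k|\le M,\quad u_k^2\le M(g_k+\chi_k). \tag{4}$$

We first derive the two theorems from five lemmas, which are proved afterwards. Lemma 1 controls the counts, and Lemma 2 shows that the reports are valid. Lemma 3 shows that $P$ is never eliminated, and Lemma 4 bounds the number of stored constraints. Lemma 5 constructs valid reports under one-step secrecy.

**Proof of Theorem 1.** Consider the failure events

$$F^{\rm count}=\{P\text{ violates (1) in some epoch}\},$$

$$F^{\rm test}=\{\text{in some epoch where }P\text{ satisfies (1), (2) fails for }Q'=P\text{ after some episode}\}.$$

By Lemmas 1–3, their total probability is at most $(2dHK+5K^2)e^{-\iota}\le\delta$. Assume that neither occurs. Then $P\in\mathcal C$ in every epoch, so $V(Q)\ge V(P)$. The regret is therefore at most the sum of the final values of $D$.

Each pair triggers line 6 at most $1+\log_2(KH)\le2\iota$ times. By Lemma 4, line 5 is triggered at most $3d\iota$ times. Hence the number of epochs is $J\le5d\iota+1\le6d\iota$.

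Within an epoch, $w_0$ is nondecreasing and $D$ increases by at most 1 per episode. Every epoch thus ends with $D\le\kappa w_0+1$. Lemma 1 gives $\sum_k\chi_k\le60Hdn_0\iota$. Summing over epochs and applying Cauchy–Schwarz,

$$\mathrm{Reg}(K)\le J+\kappa\sqrt{JK\iota}+\frac{120\,\kappa Hdn_0\iota+2JM\kappa^2\iota}{\rho}.$$

Substituting the parameters proves the theorem. $\square$

**Proof of Theorem 2.** Let $d=S^2AB$. We give three algorithms, and the agent uses the one with the best bound. We apply Theorem 1 with $\delta=1/K$, so its failure event contributes only a lower-order term to expected regret.

*Never buy.* The regret is at most $HK$. This settles the case $K\le H^4d^2$, where $HK\le H^3d\sqrt K$. Assume from now on that $K>H^4d^2$.

*Always buy overtly.* The value of the fully observed game without fees is at least $V(P)$, because the opponent's optimal strategy in that game is also available in the ACNO game. Every episode is now fully observed. Theorem 1 with $\rho=1$ gives regret

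$$cHK+\tilde O(Hd\sqrt K+H^4d^2)\le cHK+\tilde O(H^2d\sqrt K).$$

*Audit covertly.* A strategy never benefits from a purchase costing more than $H$. Its remaining payoff would be negative, whereas making no further purchases gives a nonnegative one. Remove such purchases from the game tree, which leaves the value unchanged for every kernel. Payoffs before audit fees now lie in $[-H^2,H]$. Shift them and divide by $2H^2$.

Under episode secrecy, toss the audit coin before the episode. If it succeeds, covertly buy every state that $\pi$ does not buy, and withhold these results from $\pi$. The path is independent of the coin, so Theorem 1 applies.

Under one-step secrecy, use the reports of Lemma 5. The proof of Theorem 1 still applies, because it needs only the following:

- The reports are valid.
- Each audit decision is independent of the chance move it records.
- $\chi_k$ is $5H$ times the sum of $\zeta$ over the recorded moves.
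- The map $\theta$ is continuous and satisfies $\|\theta(P)-\theta(Q)\|_\infty\le\iota$.

In both cases the expected audit fees are at most $2\bar cH\rho K$. The expected regret is

$$\tilde O\!\left(H^2d\sqrt K+H^5d^2/\rho\right)+2\bar cH\rho K .$$

Choosing $\rho=H^2d/\sqrt{(1+\bar c)K}\le1$ gives $\tilde O(H^3d\sqrt{(1+\bar c)K})$. $\square$

We begin the lemmas with the consequences of the count constraints.

**Lemma 1.** *We have $\Pr(F^{\rm count})\le2dHKe^{-\iota}$. The sum of $\zeta$ over all audited chance moves is at most $12dn_0\iota$. If $P$ and $Q$ both satisfy (1), then for every $(x,y)$:*

*(a) If $(x,y)$ is known, then $P(y\mid x),Q(y\mid x)\ge1/(KH)$ and*
$$\left|\ln\frac{P(y\mid x)}{Q(y\mid x)}\right|\le\frac1H\sqrt{\zeta(x,y)}.$$

*(b) The probability under $Q(\cdot\mid x)$ of producing an unknown pair is at most $\zeta(x,y)$.*

*(c) The squared total variation distance between $P(\cdot\mid x)$ and $Q(\cdot\mid x)$ is at most $\zeta(x,y)$.*

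*Proof.* Audit decisions are independent of the moves they record. We may therefore generate the audited outcomes of label $x$ from an i.i.d. sequence. The Chernoff bound and $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$ give

$$\Pr\left(|\sqrt{\mathrm{Bin}(n,p)}-\sqrt{np}|>\sqrt\iota\right)\le2e^{-\iota}.$$

A union bound over pairs and over $n\le KH$ proves the first claim.

By line 6, each running count is at most twice its frozen value at the start of any episode. The $i$-th audited occurrence of $(x,y)$ therefore has $i\le2n(x,y)+H$. If $i\ge2H$, then $n(x,y)\ge i/4$. If $i<2H$, then $4n_0/i\ge1$. In both cases,

$$\min\{1,n_0/n(x,y)\}\le4n_0/i. \tag{1.1}$$

Likewise, the $i$-th audited occurrence of label $x$ has $\min\{1,2Yn_0/n(x)\}\le8Yn_0/i$. Since $\sum_{i\le KH}1/i\le\iota$, the sum of $\zeta$ is at most $4dn_0\iota+8dn_0\iota$.

For (a), put $\beta=\sqrt{\iota/n(x,y)}\le1/5$. Both $\sqrt{n(x)P(y\mid x)}$ and $\sqrt{n(x)Q(y\mid x)}$ lie in $(1\pm\beta)\sqrt{n(x,y)}$. They are at least 1, and $n(x)\le KH$, which gives the lower bounds. Moreover,

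$$\left|\ln\frac{P(y\mid x)}{Q(y\mid x)}\right|\le2\ln\frac{1+\beta}{1-\beta}\le5\beta=\frac1H\sqrt{\frac{n_0}{n(x,y)}}\le\frac1H\sqrt{\zeta(x,y)}.$$

For (b), each unknown pair $(x,y')$ has $n(x)Q(y'\mid x)\le(\sqrt{n_0}+\sqrt\iota)^2\le2n_0$.

For (c), the squared total variation distance is at most 1. It is also at most $\sum_{y'}\big(\sqrt{P(y'\mid x)}-\sqrt{Q(y'\mid x)}\big)^2\le4Y\iota/n(x)$. $\square$

Next we linearize the payoff. The opponent's unknown strategy cancels from the likelihood ratio.

**Lemma 2.** *The reports of Section 4.1 are valid.*

*Proof.* Condition on the past and on the opponent's strategy for the episode. Let $\mathbb P$ and $\mathbb Q$ be the laws of the path under this strategy and $\pi$, with kernels $P$ and $Q$ respectively.

For any path, let $\gamma\in[0,H]$ be its total gift. Put $Z=G-\gamma$ and $\bar\zeta=\sum_t\zeta(x_t,y_t)$, so that $|Z|\le H$ and $\bar\zeta\le H$. Because $\pi$ is maximin for $Q$, the optimal value of the opponent's MDP is $V(Q)$. Telescoping its Bellman equation, as in the performance difference identity [23], gives

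$$\mathbb E_{\mathbb Q}Z=V(Q). \tag{2.1}$$

Let $E$ be the event that all pairs on the path are known. On $E$, define

$$\ell=\sum_t\ln\frac{P(y_t\mid x_t)}{Q(y_t\mid x_t)},$$

and set $\ell=0$ elsewhere. Lemma 1(a) gives $\ell^2\le\min\{1,\bar\zeta\}$. It also shows that an audited episode has $u=\gamma+Z\ell$. A path in $E$ has $\mathbb Q$-probability equal to $e^{-\ell}$ times its $\mathbb P$-probability. Hence

$$\mathbb E_{\mathbb P}Z-V(Q)=\mathbb E_{\mathbb P}[Z(1-e^{-\ell})]+\mathbb E_{\mathbb P}[Z\mathbf 1_{E^c}]-\mathbb E_{\mathbb Q}[Z\mathbf 1_{E^c}]. \tag{2.2}$$

We bound the error from each of the three terms.

- Since $|\ell|\le1$, we have $|1-e^{-\ell}-\ell|\le\ell^2\le\bar\zeta$.
- Unknown pairs have $\zeta=1$, so $\mathbb P(E^c)\le\mathbb E_{\mathbb P}\bar\zeta$.
- Decompose $E^c$ by its first unknown pair. By Lemma 1(a), the preceding part of the path is at most $e$ times as likely under $\mathbb Q$ as under $\mathbb P$. Lemma 1(b) then gives $\mathbb Q(E^c)\le e\,\mathbb E_{\mathbb P}\bar\zeta$.

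Together these yield

$$\left|\mathbb E_{\mathbb P}[G-V(Q)-\gamma-Z\ell]\right|\le(2+e)H\,\mathbb E_{\mathbb P}\bar\zeta\le5H\,\mathbb E_{\mathbb P}\bar\zeta. \tag{2.3}$$

The audit coin is independent of the path, so multiplying by $\rho$ proves (3).

An audited episode has $\chi\le5H^2$, $\|\phi\|_\infty\le H^2$ and $|u|\le2H$. Also $u^2\le2H\gamma+2H^2\bar\zeta\le M(g+\chi)$. This proves (4). $\square$

The bound on $u_k^2$ in (4) lets us estimate the gifts to relative accuracy.

**Lemma 3.** *For valid reports, $\Pr(F^{\rm test})\le5K^2e^{-\iota}$.*

*Proof.* We use the inequality $e^{z-z^2}\le1+z$ for $|z|\le1/2$, as in [20]. For adapted variables $z_k$ with $|\lambda z_k|\le1/2$, it shows that

$$\exp\Big(\sum_k\big[\lambda(z_k-\mathbb E_kz_k)-\lambda^2z_k^2\big]\Big)$$

is a nonnegative supermartingale. With probability at least $1-e^{-\iota}$, it never exceeds $e^\iota$.

Fix an episode at which an epoch starts with $P$ satisfying (1), and stop all sums when that epoch ends. Apply the bound to $u_k$ with $\lambda=\pm1/(M\kappa)$, and to $\chi_k$ with $\lambda=-1/(2M)$. By (4),

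$$\Big|\sum_k(u_k-\mathbb E_ku_k)\Big|\le\frac1\kappa\sum_k(g_k+\chi_k)+M\kappa\iota, \tag{3.1}$$

$$\sum_k\mathbb E_k\chi_k\le\frac32\sum_k\chi_k+2M\iota. \tag{3.2}$$

Over all starting episodes, these fail with probability at most $3Ke^{-\iota}$. By Azuma–Hoeffding, $|\sum_k(G_k-\mathbb E_kG_k)|\le\sqrt{T\iota}$ on every interval of $T$ episodes, except with probability $2K^2e^{-\iota}$.

For $Q'=P$, the expression inside the absolute value in (2) is $D+\rho^{-1}\sum_ku_k$. It equals

$$\sum_k(\mathbb E_kG_k-G_k)+\frac1\rho\sum_k\big(\mathbb E_ku_k-\rho\,\mathbb E_k[G_k-V(Q)]\big)+\frac1\rho\sum_k(u_k-\mathbb E_ku_k).$$

By (3), (3.1), (3.2) and $\kappa\ge2$, its absolute value is at most

$$\sqrt{T\iota}+\hat g/\kappa+2\hat\chi+2M\kappa\iota/\rho=w.\qquad\square$$

Each stored constraint is violated by a wide margin by the model that produced it. This limits their number.

**Lemma 4.** *Outside $F^{\rm count}\cup F^{\rm test}$, at most $3d\iota$ constraints are stored.*

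*Proof.* Suppose that $L=\lceil3d\iota\rceil$ constraints are stored, so that $L\le K$. For the $j$-th, put $z_j=\hat\phi_j/w_j$ and $v_j=\theta(P)-\theta(Q_j)$.

Line 5 gives $D_j+\hat g_j\ge\kappa w_j$. The kernel $P$ satisfies every stored constraint, and $Q_j$ satisfies those stored before it was chosen. Thus

$$|\langle z_j,v_j\rangle|\ge\kappa-1,\qquad|\langle z_i,v_j\rangle|\le2\quad(i<j). \tag{4.1}$$

We have $\|v_j\|_2^2\le d\iota^2$. Since $\|\hat\phi_j\|_\infty\le KM/\rho$ and $w_j\ge M\iota/\rho$, we also have $\|z_j\|_2^2\le dK^2/\iota^2$.

Let $\Sigma_j=I/(d\iota^2)+\sum_{i<j}z_iz_i^\top$. By (4.1), $v_j^\top\Sigma_jv_j\le4L$ for $j\le L$. Cauchy–Schwarz gives

$$z_j^\top\Sigma_j^{-1}z_j\ge\frac{(\kappa-1)^2}{4L}\ge1,$$

so $\det\Sigma_{j+1}\ge2\det\Sigma_j$. Bounding the determinant by the trace,

$$2^L\le\frac{\det\Sigma_{L+1}}{\det\Sigma_1}\le(1+LdK^2)^d\le(2dK^3)^d\le e^{3d\iota/2}.$$

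This contradicts $L\ge3d\iota$. $\square$

Under one-step secrecy, the opponent would notice an audit of a whole episode. We audit individual steps instead, using an $\alpha$-vector decomposition like that of [1].

**Lemma 5.** *In a rescaled ACNO game with one-step secrecy, valid reports with $\theta(Q)=Q$ can be obtained at expected cost at most $2\bar cH\rho$ per episode.*

*Proof.* Draw independent coins $\xi_t\sim\mathrm{Bernoulli}(\rho)$. If $\xi_t=1$, covertly buy $s_t$ and, when $t<H$, also $s_{t+1}$, unless they are already being bought. Record the transition, and withhold the extra observations from $\pi$. Nothing about $\xi_t$ reaches the opponent before it chooses $b_t$. Hence $\xi_t$ is independent of the play up to and including $s_{t+1}$.

Let $h_t$ be the history seen by $\pi$ before step $t$. Let $o_t$ indicate an overt purchase, let $x_t=(s_t,a_t,b_t)$, and let $f_t$ be the rescaled payoff of the step before audit fees.

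Against $\pi$ under $Q$, the opponent faces an MDP with state $(h_t,s_t)$, in which it sees $o_t$ before acting. Let $\alpha_t(h_t,s_t)$ be its optimal remaining value, with $\alpha_{H+1}=0$. Define

$$q_t(b)=\mathbb E\Big[f_t+\sum_{s'}Q(s'\mid x_t)\alpha_{t+1}(h_{t+1},s')\ \Big|\ h_t,s_t,o_t,b_t=b\Big].$$

This expectation is over the current choices of $\pi$ only, and $\alpha_t(h_t,s_t)=\mathbb E[\min_bq_t(b)\mid h_t,s_t]$.

Put $\gamma_t=q_t(b_t)-\min_bq_t(b)\in[0,1]$. Let $\psi_t\in\mathbb R^d$ have entries $\alpha_{t+1}(h_{t+1},s')$ at the coordinates $(x_t,s')$ and zeros elsewhere. The agent can compute both once it knows $s_t$.

Given the past, $s_t$ and $o_t$, the action $b_t$ is independent of the current choices of $\pi$. So under $P$, against any opponent,

$$\mathbb E_k[f_t+\alpha_{t+1}(h_{t+1},s_{t+1})-\alpha_t(h_t,s_t)]=\mathbb E_k[\gamma_t+\langle\psi_t,P-Q\rangle]. \tag{5.1}$$

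The left sides sum to $\mathbb E_k[G_k-V(Q)]$. Report

$$g=\sum_t\xi_t\gamma_t,\qquad\phi=\sum_t\xi_t\psi_t,\qquad\chi=5H\sum_{t<H}\xi_t\zeta(x_t,s_{t+1}).$$

By (5.1) and the independence of each $\xi_t$, the left side of (3) is zero.

The values of $\alpha_{t+1}$ lie in an interval of length at most 1 that contains zero. Lemma 1(c) therefore gives $\langle\psi_t,P-Q\rangle^2\le\zeta(x_t,s_{t+1})$ for $t<H$, while $\psi_H=0$. It follows that $|u|\le2H$ and $u^2\le2Hg+\chi$. Finally, $\|\phi\|_\infty\le H$ and $\chi\le M$, which proves (4). $\square$

### Appendix A.2 Lower bounds

**Proof of Theorem 3.**

*The game.* The kernel contains a password $v\in\{0,1\}^m$, which we draw uniformly. An episode proceeds as follows.

1. Nature draws a uniform index $i\in[m]$ and, independently, a mode that is *live* or *doomed* with equal probability.
2. The agent types a word $a\in\{0,1\}^m$ over $m$ steps. The state records the clock, $i$, the mode and, once typed, $a_i$.
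3. The opponent passes or challenges. The next state is *lose* if the mode is doomed, or if there is a challenge and $a_i\ne v_i$. Otherwise it is *win*.
4. The reward is 1 in state *win*. All other rewards are zero.

There are at most $4m(m+1)+3$ states. Typing $v$ wins every live episode, so the value is $1/2$.

*The opponent.* Fix $0<\Delta\le\min\{c,1/16\}$. Let $f$ be the fraction of positions at which $a$ and $v$ differ. If there has been an overt purchase in the episode, the opponent passes. Otherwise:

- In doomed mode, it challenges.
- In live mode with $f\ge1/4$ and $a_i\ne v_i$, it challenges with probability $2\Delta/f\le8\Delta$.
- In all other cases, it passes.

*A reference process.* Modify the process so that, in live mode without an overt purchase, a challenge occurs with probability $2\Delta$ regardless of $i$ and $a$, and always leads to *lose*. This process is independent of $v$. By Hoeffding's inequality, the probability that one of its $K$ words has $f<1/4$ is at most $Ke^{-m/8}\le1/4$.

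Couple the two processes using the same internal randomness for the agent. Declare failure as soon as the agent's records differ or a word has $f<1/4$. The agent sees nothing informative before its first purchase. Whether it buys before the opponent's move is therefore independent of the index and the mode. Before failure,there are three cases.

1. *There is an overt purchase before the move.* The two episodes can be made identical.
2. *There are only covert purchases before the move.* Use the same index and mode in both processes. The challenge decisions can be coupled to differ with probability at most $8\Delta$. If they agree, so do the outcomes.
3. *There is no purchase before the move.* The probability of a challenge in live mode is $f\cdot2\Delta/f=2\Delta$. The triple of mode, opponent action and outcome has the same law in both processes, and we make it identical. Only an audit can reveal a difference in the index.

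In the third case, couple the index optimally given the triple. After a pass, each index has true conditional probability at most $1/(m(1-2\Delta))$. Its law is therefore within $4\Delta$ of uniform in total variation. After a challenge, the mode is live with probability $\Delta/(1/2+\Delta)\le2\Delta$, and the index is uniform otherwise. Whatever the agent has seen, an audit thus causes failure with probability at most $4\Delta$.

Let $\bar N$ be the expected number of episodes of the true process that contain a covert purchase or an audit. We have shown that

$$\Pr(\text{failure})\le\tfrac14+8\Delta\bar N. \tag{6.1}$$

*The regret.* The expected regret of episode $k$ is the expectation of the nonnegative variable $\mathbf 1\{\text{live}\}-G_k$. If the agent buys before the opponent's move, this variable is at least $c\ge\Delta$. If it does not, and $f\ge1/4$, a live episode is lost with probability $\Delta$. Each episode has $f\ge1/4$ with probability at least $1-\Pr(\text{failure})$. Hence

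$$\mathbb E\,\mathrm{Reg}(K)\ge\Delta K\left(\tfrac34-8\Delta\bar N\right). \tag{6.2}$$

For (b), choose $\Delta=\min\{c,1/(32N)\}$. Since $\bar N\le N$, the right side of (6.2) is at least $\Delta K/2$.

For (a), choose $\Delta=\min\{c,\frac1{16},\frac14\sqrt{\bar c/K}\}$. If $\bar N\le1/(32\Delta)$, then (6.2) again gives $\Delta K/2$. Otherwise the covert fees alone give regret at least $\bar c/(32\Delta)\ge\Delta K/2$.

These bounds hold on average over $v$, so they hold for some $v$. $\square$

**Proof of Theorem 4.** Again draw $v\in\{0,1\}^m$ uniformly. Nature picks a uniform index $i$ and one of two equally likely modes. The agent types a word $a$, and the state records $a_i$. The state then acquires a *target* in $[m]\times\{0,1\}$:

- In the first mode, the target is $(i,a_i)$.
- In the second mode, the opponent chooses an action $(j,j',\beta)\in[m]^2\times\{0,1\}$. The target is $(j,v_j)$ with probability $1/4$, and $(j',\beta)$ otherwise. The state does not record the action or which alternative occurred.

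The agent then types a second word $a'$. It receives reward $c$ if the target $(l,\beta')$ satisfies $a'_l=\beta'$. Once the target is set, the state discards the earlier index, so $O(m^2)$ states suffice. Typing $v$ twice guarantees $c/2+c/8$, so the value is at least $5c/8$.

Let $F=\{j:a_j\ne v_j\}$. If $|F|<m/4$, the opponent acts arbitrarily. Otherwise it draws $j$ uniformly from $F$, draws $j'$ from the probability distribution

$$\tfrac43\left(\mathrm{Unif}[m]-\tfrac14\mathrm{Unif}(F)\right),$$

and sets $\beta=1-a_{j'}$. The target in the second mode is then $(l,1-a_l)$ with $l$ uniform.

Consider the reference process in which the second mode always produces this target law. Its state paths are independent of $v$. It can be coupled to agree with the true process until $|F|<m/4$, which occurs with probability at most $Ke^{-m/8}\le1/16$.

In a reference episode without purchases, the target is uniform on $[m]\times\{0,1\}$ and independent of $a'$. The expected payoff is then $c/2$. An episode with a purchase has nonpositive payoff. Thus the positive part of the reference payoff has mean at most $c/2$. Payoffs never exceed $c$, so each true episode has expected payoff at most $c/2+c/16$. The expected regret is at least $cK/16$ on average over $v$, and hence for some $v$. $\square$
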